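\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareRobustCommand{\PN}{\ensuremath{\text{\normalfont\textsc{pn}}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Var}{Var}
\setlist{nosep,leftmargin=*}

\title{\textbf{Minimax Limits of Retrospective Causal Attribution\\
with Many Confounder Strata}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
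Under standard causal assumptions and monotonicity, case--control data identify the probability of necessity (\PN) once the outcome prevalence $p_0$ is supplied. A rare-outcome approximation dispenses with $p_0$ at the cost of an $O(p_0)$ error. We determine how much of this error can be removed in finite samples.
Suppose that the confounder has $d$ strata, that there are $n_1$ cases and $n_0\ge n_1$ controls, and that $p_0\le1/2$ is known. Under one-sided overlap, bounded heterogeneity of the outcome odds and a nonvanishing exposed fraction among cases, the minimax root mean squared error is, up to constant factors,
\[
n_1^{-1/2}+\max_{k\ge1}\ \rho^{k-1}
\min\Big\{1,\ \frac{kd}{n_0\log(1+n_1d^{1/k}/n_0)}\Big\},
\]
where $\rho$ is an explicit quantity of order $p_0$.
In particular, when $n_1\le\sqrt d$, an error of order $p_0$ is unavoidable even if the prevalence, the control distribution and the confounder distribution of the cases are all known. For each fixed $k$, an error of smaller order than $p_0^k$ requires $n_1\gg d^{k/(k+1)}$.
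We construct an estimator that attains the rate and, for polynomially related parameters, find the exact region in which root-$n_1$ estimation is possible.
\end{abstract}

\section{Introduction}

The probability of necessity (\PN) is the fraction of exposed cases who would have remained free of the outcome had they not been exposed \citep{pearl,tianpearl}. For an uncommon outcome it is often estimated from a case--control study, which does not reveal the population prevalence $p_0$. The analyst can import $p_0$ from another source \citep{vdl}, bound the target over its possible values \citep{junlee}, or replace risk ratios by odds ratios \citep{cornfield,bruzzi}.

\citet{sui} develop the first and third approaches for \PN{} under measured confounding. Their Exact functional $\theta_E$ uses $p_0$, their Approx functional $\theta_A$ does not, and the two differ by $O(p_0)$. They estimate both efficiently, provided that the nuisance functions are learned at suitable product rates. Such rates need not be available when the confounder has many levels. For the average treatment effect in a prospective sample of size $n$ with $d$ strata, \citet{zeng} prove a lower bound of order $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$, and \citet{tan} report a matching estimator. These results build on the duality between moment matching and polynomial approximation \citep{lepski,jiao,wuyang}, which \citet{han} and \citet{bu} apply to divergences between two distributions with a bounded likelihood ratio.

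These minimax results do not describe how the difficulty of attribution depends on the prevalence, and two questions remain. If $p_0$ is known, can the $O(p_0)$ error always be removed, given enough controls? If not, how many cases and controls does a given improvement require?

In this paper, we answer both questions for a discrete confounder, under the boundedness requirements of Condition~\ref{cond}. We find the minimax risk up to constant factors, simultaneously for all $d$, all $n_0\ge n_1$ and all $p_0\le1/2$. The answer to the first question is no. The numerator of $\theta_A$ is linear in the distribution of the cases, whereas the correction of order $p_0^{k-1}$ has degree $k$. Estimating that correction requires strata that contain $k$ sampled cases, and controls cannot substitute for them. The resulting thresholds $d^{1-1/k}$ are familiar from the estimation of a single power sum \citep{acharya}. Here all orders occur in one functional, and each interacts differently with the number of controls. For balanced samples our formula reduces to the order known for the average treatment effect. To our knowledge, its dependence on the prevalence and on unequal sample sizes is new.

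Section~\ref{sec:limits} states the minimax rates and their consequences. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Supplementary Material that follows.

\section{Limits of causal attribution under retrospective sampling}
\label{sec:limits}

\subsection{Notation and basic setup}

Let $X,Y\in\{0,1\}$ be the exposure and the outcome, let $Y_0,Y_1$ be the potential outcomes, and let $Z\in\{1,\ldots,d\}$ be the confounder. Empty strata are allowed. Write $\Pp$ for the population distribution, and put
\[
\PN=\Pp(Y_0=0\mid X=1,Y=1),\qquad p_0=\Pp(Y=1),\qquad t=\frac{p_0}{1-p_0}.
\]
We use the assumptions of \citet{sui}, with fixed sample sizes.

\begin{assumption}[Causal model]\label{a:causal}
$Y=Y_X$, $(Y_0,Y_1)\perp X\mid Z$, $\Pp(X=0\mid Z)>0$ and $Y_1\ge Y_0$.
\end{assumption}

\begin{assumption}[Case--control sampling]\label{a:samp}
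We observe $n_1$ draws of $(X,Z)$ from $\Pp(\cdot\mid Y=1)$ and $n_0$ draws from $\Pp(\cdot\mid Y=0)$, all independent.
\end{assumption}

The distribution of the data is determined by
\begin{align*}
u_j&=\Pp(X=0,Z=j\mid Y=0),& v_j&=\Pp(X=1,Z=j\mid Y=0),\\
x_j&=\Pp(X=0,Z=j\mid Y=1),& y_j&=\Pp(X=1,Z=j\mid Y=1).
\end{align*}
Let $\eta=\sum_jy_j$ and $a_j=x_j/u_j$, with $0/0=0$. Thus $ta_j$ is the outcome odds among the unexposed in stratum $j$. In this notation the identification formula of \citet[Theorem~1 and Remark~3]{sui} is
\begin{equation}\label{eq:theta}
\PN=\theta_E=1-\frac{\psi}{\eta},\qquad
\psi=\sum_{j=1}^d(v_j+ty_j)f(a_j),\qquad f(a)=\frac{a}{1+ta}.
\end{equation}
Setting $t=0$ gives $\theta_A$. We therefore allow $p_0=0$, in which case the target is $\theta_A$.

\begin{condition}[Bounded odds]\label{cond}
For fixed constants $B\ge1$ and $\kappa\ge3B$, and for all $j$,
\[
x_j\le Bu_j,\qquad y_j\le\kappa v_j,\qquad v_j\le\kappa u_j,\qquad \eta\ge1/\kappa.
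\]
\end{condition}

The first two inequalities bound the conditional outcome odds by multiples of the marginal odds. The third is one-sided overlap. Let $\M_d$ be the set of all $(u,v,x,y)$ that satisfy Condition~\ref{cond} and the monotonicity constraints $x_jv_j\le y_ju_j$. Each element of $\M_d$, combined with any $p_0\in(0,1)$, arises from a population satisfying Assumption~\ref{a:causal}. To see this, generate $Y_0$ and $Y_1$ by comparing one independent uniform variable with the two conditional risks.

The largest unexposed risk that Condition~\ref{cond} allows is $\varepsilon=Bt/(1+Bt)$. Define
\begin{equation}\label{eq:rho}
\gamma=\sqrt{1-\varepsilon},\qquad \rho=\frac{1-\gamma}{1+\gamma}.
\end{equation}
Then $\varepsilon/4\le\rho\le\varepsilon$. For $p_0\le1/2$ we have $\rho\asymp p_0$ and $\rho\le\bar\rho$, where $\bar\rho<1$ depends only on $B$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $B$ and $\kappa$. We set $0^0=1$.

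\subsection{General minimax rate for \PN{}}

Let
\[
R_E=\inf_{\widehat\theta}\ \sup_{\M_d}\ \{\E(\widehat\theta-\theta_E)^2\}^{1/2},
\]
where the estimator may be randomized and may use $p_0$, $d$, $B$ and $\kappa$. Let $R_A$ be the corresponding risk for $\theta_A$. For integers $k\ge1$, define
\begin{equation}\label{eq:delta}
\lambda_k=\frac{n_1d^{1/k}}{n_0},\qquad
s_k=\frac{k}{n_0\log(1+\lambda_k)},\qquad
\delta_k=\min(1,ds_k),\qquad
\Delta=\max_{k\ge1}\rho^{k-1}\delta_k .
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:main}
Suppose Assumptions~\ref{a:causal} and~\ref{a:samp} and Condition~\ref{cond} hold. For all $d\ge1$, $n_0\ge n_1\ge1$ and $0\le p_0\le1/2$,
\[
R_E\asymp n_1^{-1/2}+\Delta .
\]
In particular, $R_A\asymp n_1^{-1/2}+\delta_1$.
\end{theorem}

Part of this risk persists however much is known about the controls. Let $R_E^\infty$ be the minimax risk when the estimator is also given $u_j$, $v_j$ and $x_j+y_j$ for every $j$. Such an estimator knows the population distribution of $Z$ and two of the three nuisance functions of \citet{sui}. Only the exposure probabilities of the cases remain unknown.

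\begin{theorem}[Known control and confounder distributions]\label{thm:oracle}
Under the conditions of Theorem~\ref{thm:main},
\[
R_E^\infty\asymp n_1^{-1/2}+\max_{k\ge1}\rho^{k-1}\delta_k^\infty,
\qquad \delta_k^\infty=\min\Big(1,\frac{kd^{1-1/k}}{n_1}\Big).
\]
In particular, $R_E\ge R_E^\infty\gtrsim\rho^k$ whenever $n_1\le d^{k/(k+1)}$.
\end{theorem}

\begin{remark}
An estimator that knows $(u,v)$ can simulate controls. The lower bound in Theorem~\ref{thm:oracle} therefore also applies when any number of controls is drawn within chosen strata, as in individually matched or sequential designs.
\end{remark}

\begin{remark}
If $n_0=n_1$, then $\delta_k\le k^2\delta_1$, and both functionals have risk of order $n_1^{-1/2}+\min[1,d/\{n_1\log(1+d)\}]$. The terms with $k\ge2$ matter when controls greatly outnumber cases, as when a case series is compared with a registry. Additional controls reduce the order of $s_k$ until $n_0$ reaches $n_1d^{1/k}$, and no further.
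\end{remark}

\subsection{The rare-outcome approximation and the value of external prevalence}

Let $R_F$ be the minimax risk for \PN{} when the prevalence is known only to lie in $(0,p_0]$. The supremum now runs over $\M_d$ and over this interval.

\begin{corollary}[When the prevalence helps]\label{cor:value}
Suppose the conditions of Theorem~\ref{thm:main} hold and $p_0>0$.
\begin{enumerate}[label=(\alph*)]
\item $R_F\asymp p_0+R_A$, and every rate-optimal estimator of $\theta_A$ attains this order.
\item Along any sequence with $p_0\to0$, $R_E=o(R_F)$ if and only if $R_A=o(p_0)$ and $\delta_2\to0$.
\item If $n_1\le\sqrt d$, then $R_E\asymp R_F$ and $R_E^\infty\asymp n_1^{-1/2}+p_0$.
\end{enumerate}
\end{corollary}

Part (c) identifies a range in which the $O(p_0)$ approximation error cannot be improved in order by any method. There \PN{} is point identified, yet an optimal estimator of $\theta_A$ is rate-optimal among all estimators that use the true prevalence. The next result shows how far root-$n_1$ estimation can be extended.

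\begin{corollary}[Root-$n_1$ region]\label{cor:root}
Under the conditions of Theorem~\ref{thm:main}, let $n_1\to\infty$, and let $p_0$, $d$ and $n_0$ have exact orders $n_1^{-\alpha}$, $n_1^{\beta}$ and $n_1^{\zeta}$, where $0<\alpha<1/2$, $\beta\ge0$ and $\zeta\ge1$ are fixed. Then $R_A=O(n_1^{-1/2})$ if and only if $\beta\le\zeta-1/2$. Moreover, $R_E=O(n_1^{-1/2})$ if and only if, in addition,
\begin{equation}\label{eq:boundary}
\beta\le\min_{k\ge2}\Big\{k\alpha+\frac{k}{2(k-1)}\Big\}.
\end{equation}
\end{corollary}

The boundary in Eq.~\eqref{eq:boundary} equals $1+2\alpha$ on $[1/4,1/2)$, $3/4+3\alpha$ on $[1/12,1/4]$ and $2/3+4\alpha$ on $[1/24,1/12]$. It has a corner at $\alpha=1/\{2k(k-1)\}$ for every $k\ge2$. For example, at prevalence $n_1^{-1/4}$ and with enough controls, root-$n_1$ estimation of \PN{} tolerates $n_1^{3/2}$ strata, and the exponent $3/2$ cannot be increased.

\section{Rate-optimal estimation in the retrospective model}
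\label{sec:est}

\subsection{An expansion of the Exact functional}

Let $T_k$ be the Chebyshev polynomial, $T_k(\cos\vartheta)=\cos k\vartheta$. Put
\[
P_k(a)=1-T_k(1-2a/B)=\sum_{i=1}^kc_{ki}a^i,\qquad \omega=B\gamma(1-\rho)^2/2 .
\]
Then $P_0=0$, $0\le P_k\le2$ on $[0,B]$, and $\omega\asymp1$.

\begin{lemma}[Expansion in the prevalence]\label{lem:exp}
For $a\in[0,B]$, $f(a)=\omega\sum_{k\ge1}\rho^{k-1}P_k(a)$. Moreover,
\begin{equation}\label{eq:exp}
\psi=\sum_{k\ge1}\rho^{k-1}\sum_{j=1}^d\psi_{kj},\qquad
\psi_{kj}=\omega v_jP_k(a_j)+2\gamma y_jP_{k-1}(a_j),
\end{equation}
and $0\le\psi_{kj}\lesssim u_j$ on $\M_d$.
\end{lemma}

The term $\psi_{kj}$ has degree $k$ in the case probabilities. We estimate it almost without bias when $u_j$ is much larger than $s_k$, and accept a bias of order $u_j$ otherwise.

\subsection{The estimator}

Write $(N)_i=N(N-1)\cdots(N-i+1)$. The constant $A\ge2$ below depends only on $B$ and $\kappa$ and is chosen in Section~\ref{s:upper}.

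\paragraph{Step 1: Poisson subsamples.}
Let $n=n_1/4$ and $m=n_0/4$. Retain independent Poisson numbers of cases and controls, with means $n$ and $m$. If more observations are requested than are available, report $0$. Let $N_j^x$ and $N_j^y$ count the retained unexposed and exposed cases in stratum $j$.

\paragraph{Step 2: Controls for order $k$.}
Put
\[
m_k=\min(m,\,nd^{1/k}/A),\qquad r_k=m_k/n,\qquad
\nu_k=d^{1/k}/r_k=\max(\lambda_k,A).
\]
Keep each retained control independently with probability $m_k/m$. Let $U_{kj}$ and $V_{kj}$ count the unexposed and exposed controls kept in stratum $j$.

\paragraph{Step 3: Weights.}
Let $J=\lceil(\log\nu_k)/26\rceil$, let $\mathcal L_J(z)=\sum_{i=0}^J\binom Ji(-z)^i/i!$ be the Laguerre polynomial, and put $\chi(z)=\{e^{-z}\mathcal L_J'(z)/J\}^2$. Define a function $\phi_k$ and coefficients $b_k(l)$ by
\begin{equation}\label{eq:phi}
\phi_k(\mu)=\sum_{i=0}^k\binom{2k}{i}
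\chi\Big(\frac{\mu}{4k}\Big)^i\Big\{1-\chi\Big(\frac{\mu}{4k}\Big)\Big\}^{2k-i}
=e^{-\mu}\sum_{l\ge0}b_k(l)\frac{\mu^l}{l!}.
\end{equation}

\paragraph{Step 4: Compute $\widehat\theta$.}
Set
\[
\widehat a_{kji}=r_k^i\,(N_j^x)_i\,\frac{b_k(U_{kj}+i)}{(U_{kj}+i)_i},\qquad
\widehat\psi_{kj}=\omega\frac{V_{kj}}{m_k}\sum_{i=1}^kc_{ki}\widehat a_{kji}
+2\gamma\frac{N_j^y}{n}\sum_{i=1}^{k-1}c_{k-1,i}\widehat a_{kji}.
\]
With $H=\min\{k:ds_k\ge1\}$, let
\[
\widehat\psi=\sum_{k<H}\rho^{k-1}\sum_j\widehat\psi_{kj},\qquad
\widehat\eta=\max\Big(\frac1\kappa,\ \frac1n\sum_jN_j^y\Big).
\]
The estimator $\widehat\theta$ is the projection of $1-\widehat\psi/\widehat\eta$ onto $[0,1]$.

\begin{theorem}[Attainment]\label{thm:upper}
Under the conditions of Theorem~\ref{thm:main}, there is $\rho_*>0$, depending only on $B$ and $\kappa$, such that
\[
\sup_{\M_d}\{\E(\widehat\theta-\theta_E)^2\}^{1/2}\lesssim n_1^{-1/2}+\Delta
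\]
if $\rho\le\rho_*$ or $d\ge n_1^2$. In the remaining case the same bound holds for the modification in Section~\ref{s:hybrid}, which uses a simple ratio in the large strata.
\end{theorem}

\begin{remark}
Laguerre polynomials appear in other Poisson extrapolation problems \citep{osw,pw}. Equation~\eqref{eq:phi} combines them with majority-vote amplification, a standard device in polynomial approximation \citep[e.g.,][]{buhrman}. The vote produces a zero of order $k$ at the origin while enlarging the region of appreciable bias only by a factor of order $k$.
\end{remark}

\section{Discussion}
\label{sec:disc}

Supplying the prevalence settles the identification of \PN{}, but with many strata its statistical value is limited by how often sampled cases share a stratum. Theorem~\ref{thm:main} gives this value up to constants. It concerns worst-case risk, and so is compatible with the efficiency theory of \citet{sui} at a fixed distribution.

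The results have several limitations. The estimator uses $d$, $B$ and $\kappa$, and its constants are chosen for the proof and not for practice. The lower bound for finite $n_0$ uses the fact that overlap is one-sided, whereas the laws used for Theorem~\ref{thm:oracle} have control exposure probability $1/2$ in every stratum. We do not treat studies with fewer controls than cases, or continuous confounders under smoothness assumptions.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Supplementary Material: proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}

For $t=0$ the statement follows from $P_1(a)=2a/B$. For $t>0$, Eq.~\eqref{eq:rho} gives $Bt=4\rho/(1-\rho)^2$. With $a=B(1-\cos\vartheta)/2$, the series for the Poisson kernel yields
\[
\frac1{1+ta}=\frac{(1-\rho)^2}{1-2\rho\cos\vartheta+\rho^2}
=\gamma\Big(1+2\sum_{k\ge1}\rho^k\cos k\vartheta\Big).
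\]
Subtracting this from its value at $a=0$ gives $tf(a)=2\gamma\sum_{k\ge1}\rho^kP_k(a)$. Since $2\gamma\rho/t=\omega$, both expansions follow. The bound on $\psi_{kj}$ holds because $v_j\le\kappa u_j$ and $y_j\le\kappa^2u_j$. \qed

\subsection{Tools for the lower bounds}\label{s:tools}

We use the method of two fuzzy hypotheses \citep[Section~2.7.4]{tsybakov} in the following form. Suppose that two priors $\Pi_\pm$ on $\M_d$ give data distributions at total variation distance at most $1/2$. Suppose also that there are centers $\theta_\pm$, at distance $G>0$, with $\Pi_\pm(|\theta_E-\theta_\pm|\ge G/4)\le1/8$. Then the minimax risk is $\gtrsim G$. Indeed, the test that selects the center nearer to $\widehat\theta$ errs with probability at least $1/4$ under one of the priors. Under that prior, $|\widehat\theta-\theta_E|\ge G/4$ with probability at least $1/8$.

\begin{lemma}\label{lem:pi}
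For each $k\ge1$ there are probability measures $\pi_\pm$ on $[0,B]$ that have equal moments of all orders below $k$ and satisfy $\int f\,d(\pi_+-\pi_-)\ge2\omega\rho^{k-1}$.
\end{lemma}

\begin{proof}
Let $a=B(1-\cos\vartheta)/2$, and let $i$ be uniform on $\{0,\ldots,k-1\}$. Take $\vartheta=(2i+1)\pi/k$ for $\pi_+$ and $\vartheta=2i\pi/k$ for $\pi_-$. Summing roots of unity shows that $\int P_l\,d(\pi_+-\pi_-)$ equals $2$ if $l$ is an odd multiple of $k$, and $0$ otherwise. The moments below order $k$ therefore agree, and Lemma~\ref{lem:exp} gives the inequality.
\end{proof}

The next lemma is a weighted form of the principle that a polynomial with no low-order terms is flat near the origin \citep{lorentz}.

\begin{lemma}\label{lem:sigma}
Let $1\le k\le L$ be integers, $C_0=800e^8$ and $\Lambda=C_0(L/k)^2$. There is a signed measure $\sigma$ on $[1,\Lambda]$ such that $|\sigma|$ is a probability measure and
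\[
\int d\sigma\ge\frac18,\qquad \int z\,d|\sigma|\le8,\qquad
\int z^l\,d\sigma=0\quad(k\le l\le L).
\]
\end{lemma}

\begin{proof}
Suppose that some $Q\in\mathcal V=\operatorname{span}\{z^{k-1},\ldots,z^{L-1}\}$ satisfies $|Q(z)-1/z|<1/8$ on $[1,\Lambda]$. Then $|Q|\le9/8$ on this interval and $Q(1)-Q(2)>1/4$.

By Bernstein's growth inequality, a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded at $\xi\in\mathbb C$ by $\max_\pm|\xi\pm\sqrt{\xi^2-1}|^L$ \citep[Chapter~4]{devore}. If $|\xi+1|\le h$, this is at most $(1+2h+\sqrt{2h})^L\le e^{2L\sqrt h}$. The increasing affine map from $[1,\Lambda]$ onto $[-1,1]$ sends the disk $|z|\le C_0$ into the disk $|\xi+1|\le4(k/L)^2$. Hence $|Q(z)|\le\frac98e^{4k}$ for $|z|\le C_0$.

The polynomial $Q-Q(0)$ vanishes at $0$ to order at least $\max(1,k-1)\ge k/2$. For $z\in\{1,2\}$, the Schwarz lemma therefore gives
\[
|Q(z)-Q(0)|\le\tfrac94e^{4k}(2/C_0)^{k/2}=\tfrac94\,20^{-k}.
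\]
Thus $|Q(1)-Q(2)|\le9/40$, a contradiction.

It follows that $1/z$ has uniform distance at least $1/8$ from $\mathcal V$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma_0$ of norm one that annihilates $\mathcal V$ and satisfies $\int z^{-1}d\sigma_0\ge1/8$. Take $d\sigma=z^{-1}d\sigma_0/\int z^{-1}d|\sigma_0|$. The denominator lies in $[1/8,1]$, which gives all the claims.
\end{proof}

In the next two subsections, $D=d-1$ and a bar denotes an average over $j\le D$.

\subsection{Lower bound in Theorem~\ref{thm:oracle}}\label{s:oracle}

\paragraph{The parametric term.}
Use a single stratum with $u_1=v_1=1/2$, $x_1=a/2$ and $y_1=1-a/2$, where $a\in[0,1]$. This law lies in $\M_d$, the additional information does not depend on $a$, and
\begin{equation}\label{eq:one}
\theta_E=\frac{1-a}{(1+ta)(1-a/2)}.
\end{equation}
The derivative in $a$ is at most $-1/4$. Compare $a=1/2$ with $a=1/2+cn_1^{-1/2}$ for a small constant $c$. The samples have Kullback--Leibler divergence $O(c^2)$, so $R_E^\infty\gtrsim n_1^{-1/2}$.

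\paragraph{Reduction.}
Let $k$ maximize $\rho^{k-1}\delta_k^\infty$. If $k=1$, the maximum is $1/n_1$ and we are done. Otherwise, comparison with the term $k-1$ gives $\rho\,\frac{k}{k-1}\,d^{1/\{k(k-1)\}}\ge1$. Hence $d\ge e^{-k}\rho^{-k(k-1)}$, and
\[
d\rho^{2(k-1)}\ge e^{-k}\bar\rho^{\,-(k-1)(k-2)} .
\]
Let $C_*\ge2$ be a large constant. If $\rho^{k-1}\sqrt d\le C_*$, this display bounds $k$ by a constant, and then
$\rho^{k-1}\delta_k^\infty\le\rho^{k-1}(kd/n_1)^{1/2}\lesssim n_1^{-1/2}$.
We may thus assume that $\rho^{k-1}\sqrt d>C_*$. In particular, $d\ge2$.

\paragraph{The priors.}
Let $w=\delta_k^\infty/(24B)$. Draw $a_1,\ldots,a_D$ independently from $\pi_\pm$, and set
\[
(u_j,v_j,x_j,y_j)=\frac wD\,(1,\,1,\,a_j,\,2B-a_j),\qquad j\le D.
\]
In the last stratum put $u_d=v_d=1/2-w$, $x_d=0$ and $y_d=1-2Bw$. All these laws belong to $\M_d$, and they share the values of $u_j$, $v_j$ and $x_j+y_j$.

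Only the exposures of the cases are informative. Given the strata of the cases, the likelihood from a stratum with fewer than $k$ cases is a polynomial in $a_j$ of degree below $k$. It has the same integral under $\pi_+$ and $\pi_-$. The total variation distance is therefore at most the probability that some stratum $j\le D$ contains at least $k$ cases. This is at most
\[
D\binom{n_1}{k}\Big(\frac{2Bw}{D}\Big)^k
\le D\Big(\frac{e\,d^{1-1/k}}{12D}\Big)^k\le\Big(\frac e6\Big)^k<\frac12 .
\]

\paragraph{Separation.}
Since $(1+ta)f(a)=a$, Eq.~\eqref{eq:theta} becomes
\[
\theta_E=\frac{1-2w(1+Bt)\overline{f(a)}}{1-w\bar a}.
\]
Define $\theta_\pm$ by replacing both averages by their expectations. The means of $\pi_\pm$ agree because $k\ge2$, so $|\theta_+-\theta_-|\ge4\omega w\rho^{k-1}$. The root mean square of $\theta_E-\theta_\pm$ is $\lesssim w/\sqrt d$. For $C_*$ large, Chebyshev's inequality verifies the conditions of Section~\ref{s:tools}, and $R_E^\infty\gtrsim\rho^{k-1}\delta_k^\infty$. \qed

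\subsection{Lower bound in Theorem~\ref{thm:main}}

\paragraph{Reduction.}
We have $R_E\ge R_E^\infty$. Let $k$ attain the maximum $\Delta$, and write $\ell=\log(1+\lambda_k)$. If $\lambda_k<1$, then $\ell\ge\lambda_k/2$, so $\delta_k\le2\delta_k^\infty$ and Section~\ref{s:oracle} applies. Assume then that $\lambda_k\ge1$, so that $\log2\le\ell\le\log(1+d)$.

For bounded $d$ we now have $\Delta\lesssim k\rho^{k-1}/n_0\lesssim n_1^{-1/2}$. We may therefore take $d$ larger than any given constant. Maximality gives $\rho^{k-1}\delta_k\ge\delta_1$, while $\delta_k\lesssim k\log(1+d)\,\delta_1$. Since $k\rho^{(k-1)/2}\lesssim1$, it follows that
\begin{equation}\label{eq:notsmall}
\rho^{k-1}\gtrsim\{\log(1+d)\}^{-2}.
\end{equation}

\paragraph{The priors.}
Let $L=\lceil2k\ell\rceil$, so that $k\le L\le4k\ell$. Take $\sigma=\sigma^+-\sigma^-$ and $\Lambda$ from Lemma~\ref{lem:sigma}, and define probability measures for a pair $(z,a)$ by
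\[
\Xi_\pm=\sigma^+\otimes\pi_\pm+\sigma^-\otimes\pi_\mp .
\]
Both have $z$-marginal $|\sigma|$, and $\Xi_+-\Xi_-=\sigma\otimes(\pi_+-\pi_-)$. Consequently,
\begin{equation}\label{eq:mixed}
\int z^{i+l}a^i\,d(\Xi_+-\Xi_-)=0
\quad\text{for all integers $i,l\ge0$ with $i<k$ or $i+l\le L$}.
\end{equation}
Let $w=c\delta_k$ for a small constant $c$. Draw the pairs $(z_j,a_j)$ independently from $\Xi_\pm$, and set
\[
(u_j,v_j,x_j,y_j)=\frac wD\,(z_j,\,1,\,z_ja_j,\,B),\qquad j\le D.
\]
These strata have control mass $W_0=w(\bar z+1)$ and case mass $W_1\le BW_0$. Since $\E W_0\le9c$, the event $\mathcal E=\{BW_0\le0.01\}$ has probability at least $0.99$ when $c$ is small. On $\mathcal E$, put $u_d=v_d=(1-W_0)/2$, $x_d=0$ and $y_d=1-W_1$. The resulting law lies in $\M_d$. Let $\Pi_\pm$ be the priors conditioned on $\mathcal E$.

\paragraph{Total variation.}
The cell counts of the strata $j\le D$ are sufficient, because the exposure probabilities in stratum $d$ are fixed. The total variation distance between $\mathrm{Binomial}(N,W)$ and $\mathrm{Poisson}(NW)$ is at most $W$ \citep{barbour}. Apply this to the total numbers of cases and of controls in these strata. Replacing the cell counts by independent Poisson counts then changes each data distribution by at most $W_0+W_1\le0.02$. Removing the conditioning on $\mathcal E$ costs at most a further $0.01$ for each.

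The strata are now independent, and their exposed counts are uninformative. The unexposed counts in a stratum have means $n_0wz/D$ and $n_1wza/D$. Expand their joint probabilities in powers of these means. For a Poisson distribution with mean $\xi$, the absolute coefficients of $\xi^l$, summed over all values of the count, equal $2^l/l!$. By Eq.~\eqref{eq:mixed} and $n_1\le n_0$, the distance in one stratum is at most
\[
\sum_{i\ge k,\ i+l>L}\frac{(2n_0w\Lambda/D)^l}{l!}\,\frac{(2Bn_1w\Lambda/D)^i}{i!}
\le\Big(\frac{n_1}{n_0}\Big)^k\sum_{h>L}\frac{(4Bn_0w\Lambda/D)^h}{h!}.
\]
Now $w/D\le2cs_k$, so $n_0w\Lambda/D\le2cC_0L^2/(k\ell)\le8cC_0L$. For small $c$, the last sum is at most $\sum_{h>L}(32eBcC_0)^h\le e^{-L}/10$. Also $d(n_1/n_0)^k=\lambda_k^k\le e^L$. Summing over the strata gives at most $0.1$, so the original data distributions are at distance at most $0.16$.

\paragraph{Separation.}
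On $\mathcal E$,
\[
\theta_E=1-\frac{w(1+Bt)\overline{f(a)}}{1-w\,\overline{za}},
\]
and the denominator is at least $0.99$. Define $\theta_\pm$ by replacing the averages by their expectations under $\Xi_\pm$. By Eq.~\eqref{eq:mixed} with $(i,l)=(1,0)$, the expectation of $za$ is the same under both measures, and it is at most $8B$. Lemmas~\ref{lem:pi} and~\ref{lem:sigma} therefore give $|\theta_+-\theta_-|\ge\omega w\rho^{k-1}/4$.

Because $\E z^2\le8\Lambda\lesssim\ell^2$, the root mean square of $\theta_E-\theta_\pm$ under $\Pi_\pm$ is $\lesssim w\log(1+d)/\sqrt d$. By Eq.~\eqref{eq:notsmall}, this is an arbitrarily small fraction of the separation once $d$ is large. Section~\ref{s:tools} now yields $R_E\gtrsim\Delta$. \qed

\subsection{Bias and variance within a stratum}

From here on we work with untruncated Poisson samples. For each $k$, the counts $N_j^x,N_j^y,U_{kj},V_{kj}$, $j\le d$, are independent, with means $nx_j,ny_j,m_ku_j,m_kv_j$. Strata with $u_j=0$ are empty and are omitted.

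\begin{lemma}\label{lem:weights}
The quantities in Step~3 have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $0\le1-\phi_k(\mu)\le\min[1,\{8k/(J\mu)\}^2]$ for $\mu>0$.
\item $b_k(l)=0$ for $l<k$.
\item $|b_k(l)-1|\le K(3/4)^l$ for all $l$, where $K=(5625\,\nu_k^{1/4})^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use Sonine's classical argument. The Laguerre equation $z\mathcal L_J''+(1-z)\mathcal L_J'+J\mathcal L_J=0$ shows that $S=J\mathcal L_J^2+z(\mathcal L_J')^2$ satisfies $S'=(2z-1)(\mathcal L_J')^2\le2S$ for $z\ge0$. Hence $S\le Je^{2z}$, which gives $\chi(z)\le1/(Jz)$ and $|\mathcal L_J(z)|\le e^z$. The second bound holds for every degree, and $\mathcal L_J'=-\sum_{i<J}\mathcal L_i$, so also $\chi\le1$. Thus $1-\phi_k(\mu)=\Pr(N>k)$, where $N$ is binomial with parameters $2k$ and $\chi=\chi(\mu/4k)$. Markov's inequality for $N(N-1)$ bounds this probability by $4\chi^2$.

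(b) We have $\chi(0)=1$, and every term of $\phi_k$ contains the factor $(1-\chi)^k$.

(c) For power series, write $F\preceq G$ if every coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $G$. Since $\binom J{i+1}\le5^J4^{-i}$, we have $\mathcal L_J'(z)/J\preceq5^Je^{z/4}$. The function $1-\phi_k$ is a linear combination of the powers $\chi^i$ with $k<i\le2k$, and the absolute coefficients sum to at most $9^k$. For such $i$,
\[
e^\mu\chi(\mu/4k)^i=e^{\mu\{1-i/(2k)\}}\{\mathcal L_J'(\mu/4k)/J\}^{2i}
\preceq5^{4kJ}e^{3\mu/4}.
\]
Comparing coefficients gives $|1-b_k(l)|\le(9\cdot625^J)^k(3/4)^l$. Finally, $625^J\le625\,\nu_k^{1/4}$ because $\log625<26/4$.
\end{proof}

\begin{lemma}\label{lem:var}
We have $\E\widehat\psi_{kj}=\psi_{kj}\phi_k(m_ku_j)$. There is a constant $C_1\ge1$, depending on $B$ and $\kappa$ but not on $A$, such that
\[
\Var\widehat\psi_{kj}\le C_1^{2k}
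\Big\{\frac{u_j}{n}+\frac{u_j}{m_k}+\frac{\nu_k^{k/2}\max(1,r_k)^k}{m_k^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Drop the subscripts of the counts, and write $\mu=m_ku_j$, $r=r_k$ and $W_i=b_k(U+i)/(U+i)_i$. For $i\le k$, Lemma~\ref{lem:weights}(b) gives
\[
\E W_i=\mu^{-i}e^{-\mu}\sum_{l\ge i}b_k(l)\mu^l/l!=\mu^{-i}\phi_k(\mu).
\]
Hence $\E\widehat a_{kji}=a_j^i\phi_k(\mu)$, which proves the first claim.

The coefficients of $T_k(1-2a/B)$ alternate in sign, so $\sum_i|c_{ki}|\le T_k(3)\le6^k$. It is therefore enough to bound the variance of each monomial in $\widehat\psi_{kj}$. Each has the form $FG/m_k$, with $F$ and $G$ independent and, for some $1\le g\le k$,
\[
(F,G)=\big(r^g(N^x)_g,\ VW_g\big)\quad\text{or}\quad
(F,G)=\big(r^gN^y(N^x)_{g-1},\ W_{g-1}\big).
\]
Below, $C$ depends only on $B$ and $\kappa$ and may change from line to line.

\emph{The case factor.} Put $\Gamma=2\kappa^2$, so that $x_j,y_j,v_j\le\Gamma u_j$. A Poisson variable $N$ with mean $\xi$ satisfies
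\[
\E\{(N)_i^2\}=\sum_{l=0}^i\binom il^2l!\,\xi^{2i-l}\le\xi^i(\xi+i)^i .
\]
In particular, $\Var F$ is a polynomial with nonnegative coefficients in $nx_j$ and $ny_j$. Replacing both by $\Gamma nu_j$ gives $\E F\le(\Gamma\mu)^g$ and
\[
\Var F\le(\Gamma\mu)^g\{(\Gamma\mu+gr)^g-(\Gamma\mu)^g\}
\le C^g\{\mu^{2g-1}r+(\mu gr)^g\}.
\]

\emph{The main control factor.} Write $W_i=W_i^0+W_i^1$ with $W_i^0=1/(U+i)_i$, and split $G=G^0+G^1$ accordingly. The inequality $(U+2i)_{2i}\le4^i(U+i)_i^2$ gives $\E(W_i^0)^2\le4^i\mu^{-2i}$. Also $W_i^0\le1/i!\le e^gg^{-i}$. With $\mu_*=\max(\mu,g)$, we obtain $\E(W_i^0)^2\le C^g\mu_*^{-2i}$ for $i\le g+1$.

The Poisson Poincar\'e inequality states that $\Var h(U)\le\mu\E\{h(U+1)-h(U)\}^2$ \citep{klaassen}. The forward difference of $W_i^0$ is $-iW_{i+1}^0$, so $\Var W_i^0\le C^g\mu_*^{-2i-1}$ for $i\le g$. For both forms of $G$ it follows that
\[
\E(G^0)^2\le C^g\mu_*^{2-2g},\qquad \Var G^0\le C^g\mu_*^{1-2g}.
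\]
Since $g^g\mu_*^{2-g}\le g^2$ for $g\ge2$,
\begin{equation}\label{eq:G0}
\Var(FG^0)=\Var F\;\E(G^0)^2+(\E F)^2\Var G^0
\le C^g\{\mu(1+r)+r^g\,\ind(g\ge2)\}.
\end{equation}

\emph{The remainder.} By Lemma~\ref{lem:weights}(c), $|W_i^1|\le K(3/4)^U/i!$. Since $\E(3/4)^{2U}=e^{-7\mu/16}$ and $\E V^2\le C(1+\mu)^2$, we have $\E(G^1)^2\le C^gK^2g^{-2g}e^{-\mu/4}$. Moreover,
\[
\E F^2\le C^g(1+r)^g(\mu+g)^{2g}\le C^g(1+r)^g(8g)^{2g}e^{\mu/4}.
\]
Thus $\E(FG^1)^2\le C^gK^2(1+r)^g$. Combine this with Eq.~\eqref{eq:G0}, divide by $m_k^2$ and insert the value of $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} when $\rho\le\rho_*$ or $d\ge n_1^2$}
\label{s:upper}

Fix $A=(2C_1)^8$. If $\lambda_k\ge A$, then $m_k=m$ and $\nu_k=\lambda_k$. Otherwise $m_k=m\lambda_k/A$ and $\nu_k=A$. In both cases,
\begin{equation}\label{eq:sk}
\frac{k}{m_k\log\nu_k}\lesssim s_k .
\end{equation}

\paragraph{Bias.}
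Lemmas~\ref{lem:weights}(a) and~\ref{lem:var} and Eq.~\eqref{eq:sk} give $|\E\widehat\psi_{kj}-\psi_{kj}|\lesssim\min(u_j,s_k^2/u_j)$. For $k<H$ we have $\rho^{k-1}s_k\le\Delta/d$. Hence
\begin{equation}\label{eq:bias}
\sum_{k<H}\rho^{k-1}|\E\widehat\psi_{kj}-\psi_{kj}|
\lesssim\sum_{k\ge1}\min\Big\{\rho^{k-1}u_j,\ \frac{(\Delta/d)^2}{\rho^{k-1}u_j}\Big\}
\le\frac{2\Delta}{(1-\rho)d}.
\end{equation}
The last step splits the sum into two geometric series, according to whether $\rho^{k-1}u_j$ exceeds $\Delta/d$. When $\rho=0$, only $k=1$ occurs. The omitted terms $k\ge H$ in Eq.~\eqref{eq:exp} have total $\lesssim\rho^{H-1}=\rho^{H-1}\delta_H\le\Delta$. Summing over $j$, we obtain $|\E\widehat\psi-\psi|\lesssim\Delta$.

\paragraph{Variance.}
If $r_k\ge1$, then the identity $r_k^k=d\nu_k^{-k}$, the inequality $\nu_k\ge A$ and Eq.~\eqref{eq:sk} give
\[
C_1^{2k}\,\frac{\nu_k^{k/2}r_k^k}{m_k^2}
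\le4^{-k}\frac{d}{\nu_k^{1/4}m_k^2}\lesssim4^{-k}ds_k^2 .
\]
If $r_k<1$, then $m_k<n\le m$, so $\nu_k=A$ and $d<A^k$. In all cases $m_k\ge n/A$. Lemma~\ref{lem:var} therefore yields a constant $C_2\ge2$ such that
\begin{equation}\label{eq:var}
\Var\widehat\psi_{kj}\lesssim C_2^{2k}\Big(\frac{u_j}{n}+\frac1{dn^2}\Big)+4^{-k}ds_k^2 .
\end{equation}
By independence across strata and Minkowski's inequality across orders,
\[
(\Var\widehat\psi)^{1/2}\lesssim\sum_{k<H}\rho^{k-1}\big(C_2^kn^{-1/2}+2^{-k}\delta_k\big).
\]
This is $\lesssim n_1^{-1/2}+\Delta$ if $\rho\le\rho_*:=1/(2C_2)$. The same holds if $d\ge n_1^2$, because then $ds_2\ge2\sqrt d/n_1>1$ and $H\le2$.

\paragraph{Conclusion.}
On $\M_d$ we have $0\le\psi\le\eta$, so $|\widehat\theta-\theta_E|\le\kappa(|\widehat\psi-\psi|+|\widehat\eta-\eta|)$. Also $\E(\widehat\eta-\eta)^2\le1/n$. Finally, a Poisson variable with mean at most $N/2$ exceeds $N$ with probability at most $2^{-N}e^{N/2}\le e^{-N/6}$. Running out of observations thus adds at most $2e^{-n_1/6}$ to the mean squared error. \qed

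\subsection{Proof of Theorem~\ref{thm:upper} in the remaining case}
\label{s:hybrid}

Suppose that $\rho>\rho_*$ and $d<n_1^2$. Put $q=\min(1,d/n_1)$ and $\tau=1+3\log d$. Taking $k=1+\lfloor\sqrt{\log d}\rfloor$ and using $\delta_k\ge\delta_k^\infty\ge d^{-1/k}q$ gives $\Delta\ge(\rho_*/e)^{\sqrt{\log d}}q$. Hence, for each fixed $c>0$ and with a constant depending also on $c$,
\begin{equation}\label{eq:room}
\tau d^{-c}q\lesssim\Delta .
\end{equation}

\paragraph{The modification.}
Retain two further independent Poisson samples: controls with mean size $n$, and cases with mean size $tn\le n$. The total mean sizes remain at most $n_0/2$ and $n_1/2$. Let $I_j$ indicate that the new control sample has at most $\tau$ unexposed members in stratum $j$.

Pool the new cases with the original controls, thinned to mean size $n$. This gives unexposed and exposed counts $\widetilde U_j$ and $\widetilde V_j$, with means $n(u_j+tx_j)$ and $n(v_j+ty_j)$. Define
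\[
\widetilde\psi_j=\frac{N_j^x\widetilde V_j}{n(\widetilde U_j+1)},\qquad
H'=\min\Big\{H,\ 1+\Big\lfloor\frac{\log d}{8\log C_2}\Big\rfloor\Big\},
\]
and replace $\widehat\psi$ by
\begin{equation}\label{eq:hybrid}
\sum_j(1-I_j)\widetilde\psi_j+\sum_{k<H'}\rho^{k-1}\sum_jI_j\widehat\psi_{kj}.
\end{equation}

Let $\varpi_j=\E I_j$. Markov's inequality applied to the generating function gives
\[
\varpi_j\le2^\tau e^{-nu_j/2},\qquad
1-\varpi_j\le(3/2)^{-\tau}e^{nu_j/2}\le e^{nu_j/2}/d .
\]
In particular, $\varpi_j\le e^{-nu_j/4}$ when $nu_j\ge4\tau$. Thus $u_j^i\varpi_j\lesssim(\tau/n)^i$ for $i=1,2$, and
\begin{equation}\label{eq:light}
\sum_ju_j\varpi_j\lesssim\min(1,\tau q),\qquad \sum_ju_j^2\varpi_j\lesssim\tau^2q/n .
\end{equation}

\paragraph{Bias.}
We have $\E\widetilde\psi_j=(v_j+ty_j)f(a_j)\{1-e^{-n(u_j+tx_j)}\}$. The first sum in Eq.~\eqref{eq:hybrid} therefore contributes a bias $\lesssim\sum_ju_je^{-nu_j/2}/d\lesssim1/n$. By Eqs.~\eqref{eq:bias} and~\eqref{eq:light}, the second contributes $\lesssim\Delta+\rho^{H'-1}\min(1,\tau q)$. If $H'=H$, this is $\lesssim\Delta$ as before. Otherwise $\rho^{H'-1}\le\bar\rho^{\,H'-1}\lesssim d^{-c}$ for a constant $c>0$, and Eq.~\eqref{eq:room} applies.

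\paragraph{Variance.}
For any $T$ independent of $I_j$,
\[
\Var(I_jT)\le\varpi_j\{\Var T+(\E T)^2\},\qquad
\Var\{(1-I_j)T\}\le\Var T+\varpi_j(\E T)^2 .
\]
Equation~\eqref{eq:G0}, with $g=r=1$ and with $(u_j+tx_j,v_j+ty_j)$ in place of $(u_j,v_j)$, gives $\Var\widetilde\psi_j\lesssim u_j/n$. By Eqs.~\eqref{eq:var} and~\eqref{eq:light}, and since $q\gtrsim1/n$, the standard deviation of~\eqref{eq:hybrid} is at most a constant times
\[
n^{-1/2}+\tau\sqrt{q/n}\,\Big(1+\sum_{k<H'}C_2^k\Big)+\Delta
\ \lesssim\ n^{-1/2}+\tau d^{1/8}\sqrt{q/n}+\Delta .
\]
Because $n_1>\sqrt d$, we have $\sqrt{q/n_1}=q/\sqrt{\min(n_1,d)}\le qd^{-1/4}$. The middle term is thus $\lesssim\Delta$ by Eq.~\eqref{eq:room}. The proof concludes as in Section~\ref{s:upper}. \qed

\subsection{Completion of Theorems~\ref{thm:main} and~\ref{thm:oracle}, and the corollaries}

Theorem~\ref{thm:upper} is the upper bound in Theorem~\ref{thm:main}. An estimator that knows $(u,v)$ can simulate any number $n_0$ of controls. As $n_0\to\infty$, each $\delta_k$ tends to $\delta_k^\infty$, and the weighted maxima converge because $\rho<1$. This gives the upper bound in Theorem~\ref{thm:oracle}.

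\begin{proof}[Proof of Corollary~\ref{cor:value}]
Equation~\eqref{eq:theta} gives
\[
\theta_A-\theta_E=\frac1\eta\sum_j(y_j-a_jv_j)\frac{ta_j}{1+ta_j}\in[0,\varepsilon],
\]
as in \citet[Remark~3]{sui}. This proves the upper bound in (a). Letting the prevalence tend to zero shows that $R_F\ge R_A$. For the law in Eq.~\eqref{eq:one} with $a=1/2$, the data distribution does not depend on the prevalence, while $\theta_E$ ranges over an interval of length $\asymp p_0$. Hence $R_F\gtrsim p_0$.

For (b), Theorem~\ref{thm:main} gives $R_A+p_0\delta_2\lesssim R_E\lesssim R_A+p_0\delta_2+p_0^2$, and the claim follows from (a). For (c), $n_1\le\sqrt d$ implies $\delta_2=\delta_2^\infty=1$. The maximum over $k\ge2$ then equals $\rho$ in both theorems.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
Since $1/\log(1+\lambda)\asymp1/\lambda+1/\log(e+\lambda)$,
\[
\delta_k\asymp\delta_k^\infty+\min\Big\{1,\frac{kd}{n_0\log(e+\lambda_k)}\Big\}.
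\]
Thus $\delta_1=O(n_1^{-1/2})$ exactly when $\beta\le\zeta-1/2$. In that case the second summands, multiplied by $\rho^{k-1}$, are $O(n_1^{-1/2})$ uniformly in $k$.

It remains to consider $\rho^{k-1}\delta_k^\infty$ for $k\ge2$. The terms with $\alpha(k-1)\ge1/2$ are uniformly $O(n_1^{-1/2})$. Each of the finitely many others is $O(n_1^{-1/2})$ exactly when $\beta\le\beta_k:=k\alpha+k/\{2(k-1)\}$. Finally, $\alpha(k-1)\ge1/2$ forces $k\ge3$ and
\[
\beta_k-\beta_{k-1}=\alpha-\frac1{2(k-1)(k-2)}\ge0,
\]
so including these indices does not change the minimum.
\end{proof}

\end{document}
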